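# When Vaccination Backfires: Minimizing the Spectral Radius Can Prolong an SIS Epidemic Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to control a Susceptible-Infected-Susceptible (SIS) epidemic on a graph is to vaccinate the vertices whose removal minimizes the spectral radius. Elahi, Mürmann and Thiran (2025) solve this *Spectral Radius Minimization* (SRM) problem exactly, as a proxy for minimizing the extinction time of a discrete-time SIS process. We show that in their model the proxy can be far worse than vaccinating nobody. We construct connected graphs of bounded degree and bounded treewidth on which the untreated epidemic dies out in expected time $\mathcal O(\log n)$, whereas after perfect vaccination of the unique SRM optimum it survives for time $e^{\Omega(n)}$ with high probability. Both orders are extremal for bounded-degree graphs. The construction works for all fixed infection and recovery probabilities with $p_{\rm inf}<p_{\rm rec}(1-p_{\rm inf})$, including those of their main experiment. With a different vaccinated set, the same gap occurs for imperfect vaccines of every positive efficacy. Finally, for all $p_{\rm inf},p_{\rm rec}\in(0,1)$, a single spectrally optimal dose can multiply the expected extinction time by $e^{\Omega(n)}$.

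## 1. Introduction

The extinction time of an epidemic on a network is difficult to optimize directly, so vaccination strategies usually target a simpler quantity. For the SIS model the usual choice is the spectral radius $\rho(\mathcal G)$ of the contact graph. The justification is a threshold theorem: if $\rho(\mathcal G)$ stays a fixed amount below $p_{\rm rec}/p_{\rm inf}$, then the epidemic dies out in logarithmic time.

Elahi et al. (2025) take this route for the *Vaccinating an Unknown Graph* (VUG) problem, whose objective is the expected extinction time. They learn the graph and then spend a budget of $K$ vaccines on minimizing its spectral radius, with either an exact algorithm (`DP`) or a heuristic (`Greedy`). They leave approximation guarantees for vaccination heuristics open.

When the budget is too small to reach the threshold, the threshold theorem says nothing. The weakest guarantee one could ask for in this regime is that vaccination does no harm. We show that even this fails, when the graph is known and SRM is solved exactly.

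**Motivating Example.** Consider a large community in which everyone meets everyone, together with outsiders who each meet a few of its members. A member who recovers is almost certainly reinfected one round later. The community therefore typically becomes free of infection only when all members are ill in one round and all recover in the next. An outsider who is healthy in the first of these rounds catches the disease just as the community loses it, and then brings it back. A superspreader who meets all the outsiders makes it less likely that they are out of step in this way. Vaccinating the superspreader therefore helps the disease to persist.

**Spectral Vaccination.** Spectral thresholds go back to Wang et al. (2003) and Ganesh et al. (2005). Van Mieghem et al. (2011) studied the hardness of reducing the spectral radius. Saha et al. (2015) gave bicriteria approximation algorithms and instances on which popular heuristics perform poorly, and Avena et al. (2026) recently proposed a heuristic based on random forests. These algorithms are judged by the spectral objective. Our lower bounds concern the extinction time and apply to the exact spectral optimum.

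**Monotonicity and Synchrony.** The continuous-time SIS process is monotone (Liggett, 1985), so vaccination cannot prolong it. In the model of Elahi et al., a recovering vertex stays susceptible for at least one round, which breaks the monotone coupling. Deterministic approximations of such models are known to have unstable endemic states (Allen, 1994; Ahn & Hassibi, 2013).

The idea that vaccination may aid persistence by desynchronizing an epidemic comes from work on measles (Bolker & Grenfell, 1996; Earn et al., 1998), where it rests on data and simulation. This is the closest earlier work we know. We are not aware of a previous proof that vaccination can move a stochastic SIS process from fast extinction to exponential survival.

Two of our tools are standard. We link long-lived subgraphs by paths, as Berger et al. (2005) and Chatterjee & Durrett (2009) do with stars, and we use the contour argument for oriented percolation (Durrett, 1984). Here both must be applied without monotonicity.

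**Original Contributions.**

- For all $p_{\rm inf},p_{\rm rec}\in(0,1)$, we show that the single vertex chosen by `DP` and `Greedy` can multiply the expected extinction time by $e^{\Omega(n)}$. So can giving an imperfect vaccine to every vertex (Section 3).
- For $p_{\rm inf}<p_{\rm rec}(1-p_{\rm inf})$, we show that vaccinating an arbitrarily small fraction of the vertices can raise the extinction time from $\mathcal O(\log n)$ to $e^{\Omega(n)}$. For a perfect vaccine, the vaccinated set is the unique SRM optimum (Section 4).

## 2. Problem Formulation

**SIS Infection Model.** Let $\mathcal G=(V,E)$ have $n$ vertices and maximum degree $\Delta$. Write $p=p_{\rm inf}$ and $r=p_{\rm rec}$, both in $(0,1)$. In round $0$, the vertices are infected independently with a fixed probability $p_{\rm init}\in(0,1]$. Given the present state, they update independently:

- An infected vertex becomes susceptible with probability $r$.
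- A susceptible vertex with $j$ infected neighbors stays susceptible with probability $(1-p)^j$.

A set of vertices is *clear* if none of them is infected.

**Vaccination.** At a vaccinated vertex, $p$ is replaced by $\alpha p$ in the second rule, where $\alpha\in[0,1)$. If $\alpha=0$, a vaccinated vertex is effectively deleted once it is susceptible. Let $\tau(\mathcal G,R)$ be the first round in which $V$ is clear, when $R$ is vaccinated at the outset. The time horizon is unbounded. Delaying the vaccination by a fixed number of rounds does not affect our proofs.

**SRM Problem.** Given a budget $K$, SRM asks for a set $R$ with $|R|\le K$ that minimizes $\rho(\mathcal G-R)$. `DP` finds a set whose value is within a prescribed precision $\varepsilon$ of the optimum. `Greedy` repeatedly removes the vertex that lowers $\rho$ the most. The baseline `LD` takes the $K$ vertices of largest degree.

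The following standard facts limit how much harm vaccination can do.

**Proposition 2.1.** *(i) If $r\le(1-p)^\Delta$, then $\tau(\mathcal G,R)$ is stochastically at most $\tau(\mathcal G,\emptyset)$. (ii) For fixed parameters and bounded $\Delta$, we have $\Omega(\log n)\le\mathbb E[\tau(\mathcal G,R)]\le e^{\mathcal O(n)}$ for every $R$.*

*Proof.* (i) Under the hypothesis, the probability that a vertex is infected in the next round is nondecreasing in the present state, and vaccination does not increase it. Couple the two processes with common uniform variables.

(ii) Each vertex is, independently, infected throughout rounds $0,\dots,t$ with probability $p_{\rm init}(1-r)^t$. This gives the lower bound. From any state, $V$ is clear in the next round with probability at least $\min\{r,(1-p)^\Delta\}^n$. This gives the upper bound. ∎

**Environments.** An *environment* for $U\subseteq V$ sets the states outside $U$ in each round, as a possibly random function of the history, while $U$ follows the SIS rules. The true process is one example. A bound holds *uniformly for $U$* if it holds for every initial state and every environment. Such a bound also applies after any stopping time. All proofs omitted from the main text are in Appendix A.

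**Lemma 2.2.** *Let $U_1,\dots,U_j$ be disjoint, and let the event $E_i$ be determined by the trajectory of $U_i$ up to a fixed round. If $\mathbb P(E_i)\le x_i$ uniformly for $U_i$, for each $i$, then $\mathbb P(\bigcap_i E_i)\le\prod_i x_i$. The same holds with both inequalities reversed. It also holds for independent random initial states, if each bound holds for that initial law in every environment.*

## 3. Backfiring on a Single Block

### 3.1 Construction

Fix integers $k\ge2$ and $\kappa\ge4k$, to be chosen below. Let $S$ be large and put $M=\kappa S$. A *block* has the following parts.

- The *core* is a clique on $M$ vertices.
- There are $S$ *satellites*, each adjacent to its own $k$ core vertices. A satellite and these $k$ vertices form a *cell*. The cells are disjoint.
- Two core vertices outside the cells are *ports*, where paths will later be attached. The remaining core vertices, at least $M/2$ of them, are *free*.
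- The block may have a *hub*, adjacent to all core vertices and all satellites.

Let $q$ be the infection probability per infected neighbor at a satellite. We call the block *fragile* before vaccination and *robust* afterwards.

| Vaccine | Fragile block | Vaccinated set | Robust block |
|---|---|---|---|
| $\alpha=0$ | hub, $q=p$ | the hub | no hub, $q=p$ |
| $\alpha>0$ | no hub, $q=p$ | all satellites | no hub, $q=\alpha p$ |

### 3.2 The Contribution of a Satellite

A *saturated* vertex recovers with probability $r$ and, when susceptible, is infected in the next round with certainty. This two-state chain is reversible and has second eigenvalue $-r$. Its stationary probability of being susceptible is
$$\pi=\frac r{1+r}.$$

In an *ideal cell*, the $k$ core vertices are saturated and the satellite follows the SIS rules. The hub, if there is one, is held infected. The all-infected state is reachable from every state and has a self-loop, so this finite chain converges to a unique stationary law.

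Under that law, consider the probability that the satellite is susceptible given that the $k$ core vertices are. Call it $y_+$ for the fragile block and $y_-$ for the robust block. Put
$$z=(1-p)^k,\qquad f_+=y_+,\qquad f_-=y_-+(1-y_-)z.$$
The last term allows for an infected satellite that fails to reinfect the core.

**Lemma 3.1.** *For all sufficiently large $k$, we have $\pi/2\le f_-<f_+$.*

*Proof.* Run a stationary ideal cell, conditioned on its core vertices being susceptible in round $0$. By reversibility, the number $N_j$ of them infected in round $-j$ is binomial with parameters $k$ and
$$a_j=\frac{1-(-r)^j}{1+r}.$$
A satellite that is susceptible in round $-j$ stays so with probability $e_j=\chi(1-q)^{N_j}$, where $\chi=1-p$ with a hub and $\chi=1$ without. Thus $\mathbb E[e_j]=\chi(1-qa_j)^k$.

We have $a_2=1-r$, whereas $a_j\ge a_4>a_2$ for every other $j\ge1$. Set $\gamma_q=(1-q(1-r))^k$. As $k\to\infty$,
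$$\mathbb E[e_2]=\chi\gamma_q,\qquad \sup_{j\ge1,\ j\ne2}\mathbb E[e_j]=o(\gamma_q),\qquad z=o(\gamma_q).$$

Let $y_j$ be the probability that the satellite is susceptible in round $-j$, given the trajectories of the core vertices. These trajectories do not depend on the satellite, so $y_{j-1}=r(1-y_j)+e_jy_j$. Since $r(1-\pi)=\pi$, iterating gives
$$y_i-\pi=\sum_{j>i}(-r)^{j-i-1}e_jy_j .$$
Taking $i=2$ gives $\mathbb E|y_2-\pi|=o(\gamma_q)$. Taking $i=0$ then gives
$$\mathbb E[y_0]=\pi-r\,\mathbb E[e_2y_2]+o(\gamma_q)=\pi-r\pi\chi\gamma_q+o(\gamma_q).$$

If $\alpha=0$, it follows that $f_+-f_-=(r\pi p+o(1))\gamma_p$. If $\alpha>0$, then $\gamma_p=o(\gamma_{\alpha p})$, so $f_+-f_-=(r\pi+o(1))\gamma_{\alpha p}$. In both cases $f_-\to\pi$. ∎

Fix such a $k$. In the lemmas below, asymptotic notation refers to $M\to\infty$, with the model parameters, $k$ and $\kappa$ fixed.

### 3.3 Lifetime of a Block

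Put $D=\lceil\sqrt M\rceil$ and $W=M^4$. The core is *lit* if it is not clear, and *dense* if at least $D$ of its vertices are infected.

If the core is lit or the hub is infected, then each core vertex is infected in the next round with probability at least $\min\{p,1-r\}$. In every such state, the Chernoff bound gives
$$\mathbb P(\text{the core is not dense in the next round})\le e^{-c_1M},\qquad c_1=\min\{p,1-r\}/8. \tag{1}$$
Choose $\kappa$ so that $e^{-c_1\kappa}\le\pi/2$. Then $e^{-c_1M}\le f_-^S$. Define
$$\delta_\pm=\pi^Mf_\pm^S,\qquad g=(f_+/f_-)^{S/4},\qquad T_0=\lceil g/\delta_+\rceil,\qquad T_1=\lceil g^3/\delta_+\rceil .$$
By Lemma 3.1, $g=e^{\Theta(M)}$. Also $\delta_-=\delta_+/g^4$, so the four times $1/\delta_+<T_0<T_1<1/\delta_-$ are separated by factors exponential in $M$.

A *crash* occurs in round $t\ge W$ if the core is dense throughout $[t-W,t-1]$ but not in round $t$.

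**Lemma 3.2.** *Fix a round $t$.*

*(i) Uniformly for the core, a crash occurs in round $t$ with probability at most $\pi^Me^{o(M)}$.*

*(ii) Uniformly for a robust block, the probability that a crash occurs in round $t$ and the core is clear in rounds $t$ and $t+1$ is at most $\delta_-e^{o(M)}$.*

Call a vaccinated block *alive* if its core is lit and its hub, if it has one, is susceptible. From then on it behaves as a robust block.

**Lemma 3.3.** *In every environment, each of the following holds for a vaccinated block with probability $1-o(1)$.*

*(i) If it is alive in round $0$ and $T\le T_1$ is given, then its core is never clear in two consecutive rounds of $[0,T]$, and it is alive in round $T$.*

*(ii) Started from the random initial state, it is alive in round $T_1$.*

**Lemma 3.4.** *From any state, an isolated fragile block is clear by round $T_0$ with probability $1-o(1)$.*

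The last ingredient identifies the spectral optimum.

**Lemma 3.5.** *Join $m\ge1$ blocks with hubs in a row, using paths with at least two interior vertices and using each port at most once. For large $M$, the set of hubs is the unique SRM solution with budget $m$. Every other set of at most $m$ vertices has a value larger by $\Omega(1/M)$, uniformly in $m$.*

**Theorem 3.6.** *Let $p,r\in(0,1)$ and $\alpha\in[0,1)$. There are $c>0$ and arbitrarily large connected graphs $\mathcal G$ such that*
$$\mathbb E[\tau(\mathcal G,R)]\ge e^{cn}\,\mathbb E[\tau(\mathcal G,\emptyset)].$$
*If $\alpha=0$, then $R$ is the unique SRM solution with budget $K=1$. If $\alpha>0$, one can take $R=V$.*

*Proof.* Let $\mathcal G$ be one fragile block, vaccinated as in the table. Repeated use of Lemma 3.4 gives $\mathbb E[\tau(\mathcal G,\emptyset)]\le2T_0$. Lemma 3.3(ii) gives $\mathbb E[\tau(\mathcal G,R)]\ge T_1/2$. The ratio is at least $g^2/8=e^{\Omega(n)}$. For $\alpha=0$, apply Lemma 3.5 with $m=1$.

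For $\alpha>0$ and $R=V$, the core is vaccinated too. The analysis of the robust block is unchanged, except that $\alpha p$ replaces $p$ in $z$, in $c_1$ and in the quantity $\eta$ of Appendix A. Lemma 3.1 still holds because $(1-\alpha p)^k=o(\gamma_{\alpha p})$. ∎

For $\alpha=0$, the harmful vertex is chosen by `Greedy`, by `LD`, and by `DP` at sufficient precision. The case $R=V$ says that lowering the infection probability everywhere can prolong the epidemic exponentially.

## 4. From Logarithmic to Exponential Extinction Time

We now connect blocks by paths that the infection takes much longer than $T_0$, but much less than $T_1$, to get across. Fragile blocks then die before they infect their neighbors, while robust blocks sustain one another. Throughout this section we assume
$$p<r(1-p). \tag{2}$$

### 4.1 Links

A *link* is a path $v_1,\dots,v_{\ell+1}$, with $v_1$ joined to a port of one block and $v_{\ell+1}$ to a port of another. Seen from the first block, these are the *near* and *far* ports. The *front* $F_t$ is the largest index of an infected link vertex in round $t$, or $0$ if the link is clear.

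A *crossing* starts in round $s$ if $F_s=0$ and, for some $t>s$, we have $F_t=\ell$ and $0<F_u<\ell$ for all $s<u<t$. Starting from a clear link, the infection cannot be passed to a far port that has remained susceptible without a crossing. Crossings in the other direction are defined symmetrically.

While $0<F_t<\ell$, and apart from infections by the far port, the front advances by one with probability $p$ and retreats with probability $r(1-p)$. By (2), we can fix $\mu>1$ such that
$$\nu:=p\mu+r(1-p)\mu^{-1}+1-p-r(1-p)<1. \tag{3}$$

**Lemma 4.1.** *There is a constant $c_0>0$ such that, uniformly for a link:*

*(i) if $\ell$ is large, the link is clear in any given round $t\ge\ell^2$ with probability at least $c_0$;*

*(ii) a crossing starts in any given round with probability at most $\mu^{1-\ell}$.*

Let $\theta_\ell$ be the probability that a crossing starts in round $0$ in the following *reference process*. The link is initially clear, the near port is saturated and initially infected, and the far port is held susceptible. Then
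$$\theta_1=p,\qquad \theta_{\ell+1}\ge p\,\theta_\ell,\qquad\theta_\ell\le\mu^{1-\ell}.$$
Choose the least $\ell$ with $\theta_\ell\le\delta_+/g^2$. It satisfies $\theta_\ell\ge p\delta_+/g^2$, and hence
$$\ell=\mathcal O(M),\qquad T_0\theta_\ell\le 2/g,\qquad T_1\theta_\ell\ge pg. \tag{4}$$

Moreover, $p^\ell\le\theta_\ell\le\pi^M\le2^{-M}$. So $\ell\ge M\log 2/\log(1/p)$, and $\mu^{1-\ell}\le e^{-c_2M}$ for a constant $c_2>0$ that depends only on $p$ and $r$. We may therefore also require $e^{-c_2\kappa}\le\pi/4$ when choosing $\kappa$. Since $T_0\pi^M\le2gf_+^{-S}\le2(2/\pi)^S$, this gives
$$T_0\,\pi^Me^{-c_2M}\le2^{1-S}. \tag{5}$$

### 4.2 The Chain of Blocks

Let $\mathcal G_m$ consist of $m$ fragile blocks in a row, with consecutive blocks joined by a link and each port used at most once. *Zone* $i$ is block $i$ together with its incident links. The estimates below are uniform in $m$.

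**Lemma 4.2.** *Without vaccination, and from any state, each of the following has probability $1-o(1)$.*

*(i) A given zone is clear in some round of $[0,T_0]$.*

*(ii) No crossing of a given link in a given direction starts in $[0,T_0]$.*

**Lemma 4.3.** *Let $U$ consist of two adjacent vaccinated blocks and the link between them. In every environment for $U$, if one of the blocks is alive in round $0$, then the other is alive in round $T_1$ with probability $1-o(1)$.*

### 4.3 Main Result

**Theorem 4.4.** *Let $p,r\in(0,1)$ satisfy $p<r(1-p)$, and let $\alpha\in[0,1)$ and $\beta>0$. There are constants $c,C>0$ and a sequence of connected graphs $\mathcal G$ with $n\to\infty$, each of maximum degree and treewidth at most $C$ and each with a set $R$ of at most $\beta n$ vertices, such that*
$$\mathbb E[\tau(\mathcal G,\emptyset)]\le C\log n\qquad\text{and}\qquad\mathbb P\big(\tau(\mathcal G,R)\ge e^{cn}\big)\to1 .$$
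*If $\alpha=0$, then $R$ is the unique SRM solution with budget $|R|$. It is the output of `LD`, and of `DP` at every precision $\varepsilon\le1/C$.*

*Proof.* Take $\mathcal G=\mathcal G_m$ and vaccinate every block as in the table. The vaccinated fraction is at most $1/\kappa$, so we take $\kappa\ge1/\beta$. Let $\xi=12^{-4}$. Fix $M$ so large that Lemma 3.5 applies and the failure probabilities in Lemmas 3.3, 4.2 and 4.3 are at most $\xi$.

Now let $m\to\infty$. Then $n=\Theta(m)$. The graph is a chain of pieces of constant size, so its degree and treewidth are bounded. The claims for $\alpha=0$ follow from Lemma 3.5 and the fact that the hubs have the largest degrees.

**Fast extinction without vaccination.** Start from any state. Apply Lemma 4.2 to each existing zone $j\in\{i-1,i,i+1\}$ and to the crossings towards block $j$. Except with probability $9\xi$, each such zone is clear in some round $t_j\le T_0$, and block $j$ then stays clear until $T_0$. The link between two of these blocks is clear at the later of their two times, and it stays clear. So zone $i$ is infected in round $T_0$ with probability at most $9\xi$.

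Suppose next that the nearest initially infected zone is at distance $d\ge2$ from $i$. To reach zone $i$, the infection must cross $d-1$ links in succession, from the left or from the right. By Lemma 4.2(ii) and the strong Markov property, this happens by round $T_0$ with probability at most $2\xi^{d-1}$.

Let $Z_t$ count the infected zones. Assigning each zone to a nearest initially infected one gives
$$\mathbb E[Z_{T_0}]\le\Big(27\xi+4\sum_{d\ge2}\xi^{d-1}\Big)Z_0\le Z_0/2 .$$
Hence $\mathbb P(\tau>jT_0)\le m2^{-j}$, and $\mathbb E[\tau(\mathcal G,\emptyset)]\le T_0(\log_2m+3)$.

**Survival with vaccination.** Consider the sites $(i,t)$ with $1\le i\le m$, $t\ge0$ and $i+t$ even, and the bonds $(j,t)\to(i,t+1)$ with $|i-j|=1$. Declare such a bond *closed* if both of the following hold, and *open* otherwise:

- $t=0$, or block $j$ is alive in round $tT_1$;
- block $i$ is not alive in round $(t+1)T_1$.

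An open oriented path from level $0$ to level $J\ge1$ implies $\tau>JT_1$.

Between two consecutive levels there is one bond for each link. Among any set of these bonds, at least half involve pairwise disjoint pairs of blocks. Apply Lemma 2.2 level by level, with Lemma 3.3(ii) for the first level and Lemma 4.3 afterwards. It shows that any $b$ given bonds are all closed with probability at most $\xi^{b/2}$.

Suppose no open path reaches level $J$. By planar duality (Durrett, 1984), the boundary of the set of sites reachable from level $0$ contains a self-avoiding dual path from column $1$ to column $m$, with the reachable set on its right-hand side. Each rightward step crosses a bond whose lower end is reachable and whose upper end is not, so that bond is closed. The path has some length $b\ge m-1$, and at least half of its steps are rightward.

There are at most $(J+1)3^b$ such paths of length $b$. Therefore
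$$\mathbb P(\tau\le JT_1)\le(J+1)\sum_{b\ge m-1}(3\xi^{1/4})^b=(J+1)\sum_{b\ge m-1}4^{-b}.$$
For $J=2^m$ this tends to zero. ∎

By Proposition 2.1(ii), neither order in Theorem 4.4 can be improved on bounded-degree graphs. Condition (2) holds for $(p,r)=(0.3,0.5)$, the parameters of the main experiment of Elahi et al. It also holds for their pairs $(0.2,0.5)$ and $(0.15,0.5)$.

## 5. Conclusion

In the discrete-time SIS model, the exact spectral optimum can turn the fastest possible order of extinction into the slowest. This is consistent with the threshold theorem (Elahi et al., 2025, Theorem 4.1), since our graphs remain above the threshold after vaccination. It shows that the theorem cannot be extended to a general guarantee for budgets that fall short of the threshold. Better graph learning or faster SRM algorithms cannot change this.

The constants in our construction are very large, and we have not tried to optimize them. Three questions remain open. What is the smallest degree at which vaccination can backfire, given the necessary condition in Proposition 2.1(i)? How far can condition (2) be weakened? For $\alpha>0$, can the set in Theorem 4.4 also be made the SRM optimum?

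## Impact Statement

These are worst-case results about a mathematical model with synchronous updates. They concern which guarantees can be proved for allocation algorithms, and they are not evidence against any real vaccination program.

## A. Additional Proofs

Put $\eta=(1-p)^D$, which is smaller than every fixed negative power of $M$. While the core is dense, a susceptible core vertex or unvaccinated hub stays susceptible with probability at most $\eta$.

### A.1 Product Bound

*Proof of Lemma 2.2.* For a history $h$ of $U_i$, define $Q_i(h)$ by backward induction. In the final round it is the indicator of $E_i$. In earlier rounds it is the maximum, over the present states outside $U_i$, of the expected next value of $Q_i$. Choosing a maximizer in each round defines an environment, so initially $Q_i\le x_i$.

Given the full history, the sets $U_i$ update independently. Hence $\prod_iQ_i$ is a supermartingale, which proves the first claim. For lower bounds, use minima. For independent initial states, the expectation of the initial product factorizes. ∎

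### A.2 Crashes and Robust Blocks

*Proof of Lemma 3.2.* We split the vertices into *units*. For (i), the units are the individual core vertices. For (ii), they are the cells and the remaining individual core vertices.

For a state $x$ of a unit, let $\phi_0(x)$ be the product of a factor $1/M$ for each infected core vertex and a factor $z$ for an infected satellite. Let $\phi_j(x)$ be the expectation of $\phi_0$ after $j$ steps of the saturated vertex or ideal cell started at $x$. Then $zM^{-k}\le\phi_j\le1$.

While the core is dense, the true and ideal transition laws of a unit are within total variation distance $k\eta$. The true expected next value of $\phi_j$ is therefore at most
$$\phi_{j+1}(x)+k\eta\le(1+k\eta M^k/z)\,\phi_{j+1}(x).$$
Let $\Phi_t$ be the product of $\phi_0$ over all units in round $t$. The units update independently and there are at most $M$ of them. Iterating over $W$ rounds gives
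$$\mathbb E\big[\Phi_t\,\mathbf 1\{\text{dense throughout }[t-W,t-1]\}\big]\le(1+k\eta M^k/z)^{MW}\prod_{\text{units}}\max_x\phi_W(x).$$
The prefactor is $1+o(1)$. By convergence to stationarity, $\phi_W=\pi+o(1)$ for a single vertex and $\phi_W=\pi^kf_-+o(1)$ for a robust cell. So the right side is $\pi^Me^{o(M)}$ in case (i) and $\delta_-e^{o(M)}$ in case (ii).

For (i), a core that is not dense has $\Phi_t\ge M^{-D}=e^{-o(M)}$, and Markov's inequality applies. For (ii), suppose the core is clear in round $t$ and $j$ satellites are infected. Then the core is clear in round $t+1$ with probability at most $z^j=\Phi_t$. ∎

*Proof of Lemma 3.3.* (i) Call round $u$ a *slip* if the core is lit in round $u$ but not dense in round $u+1$. Given the past, a slip has probability at most $e^{-c_1M}$, by (1). With probability $1-o(1)$ there is no slip before round $W$. The core is then dense throughout $[1,W]$, so the next round in which it is not dense is a crash.

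Call a crash in round $t$ *harmless* if the core is lit in round $t$ or $t+1$, and there is no slip in $[t,t+W]$. After a harmless crash the core is dense throughout $[t+2,t+W+1]$. The first later round in which it is not dense is again a crash. Thus the core is never clear twice in a row as long as all crashes are harmless.

By Lemma 3.2, a crash that is not harmless occurs in a given round with probability at most
$$\delta_-e^{o(M)}+\pi^Me^{o(M)}(W+1)e^{-c_1M}\le\delta_-e^{o(M)}.$$
Summing over at most $T_1$ rounds gives $e^{o(M)}/g=o(1)$. Finally, if the core is clear in round $T$ but not in round $T-1$, then round $T-1$ is a slip, which has probability $o(1)$.

(ii) With probability $1-o(1)$, the core is initially lit, there is no slip before round $W$, and a vaccinated hub has recovered by then. Apply (i) from round $W$. ∎

### A.3 Links

*Proof of Lemma 4.1.* (ii) After the first step of a crossing, the front is at $1$. Stop $\mu^{F_t}$ when the front reaches $0$ or $\ell$, and set it to zero if $v_{\ell+1}$ becomes infected before or at that time. By (3) this is a supermartingale. It reaches $\mu^\ell$ with probability at most $\mu^{1-\ell}$.

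(i) Since the initial state is arbitrary, it suffices to treat $t=\ell^2$. In any state, each link vertex is susceptible in the next round with probability at least $\zeta=\min\{r,(1-p)^2\}$. Let $v_a$ be a middle vertex and let $w$ be a large constant. With probability at least $\zeta^{2w+1}$, all vertices within distance $w$ of $v_a$ are susceptible in round $1$. Condition on this event.

Let $\sigma$ be the first later round in which a neighbor of $v_a$ is infected. Let $F'_t$ be the largest infected index below $a$, or $0$ if there is none. For $1\le t<\sigma$, inequality (3) gives
$$\mathbb E[\mu^{F'_{t+1}}\mid\text{past}]\le\nu\mu^{F'_t}+\mu,$$
where the last term covers the case $F'_t=0$.

By optional stopping, the probability that $\sigma\le\ell^2$ and $F'_\sigma=a-1$ is at most
$$\frac{\mu^{a-w-1}+\mu\ell^2}{\mu^{a-1}}=\mu^{-w}+o(1).$$
Iterating the drift inequality up to $t=\ell^2-1$ gives
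$$\mathbb E\big[\mu^{F'_t}\mathbf 1\{\sigma>t\}\big]\le\frac\mu{1-\nu}+o(1).$$
So the probability that $\sigma>t$ and $F'_t>w$ is $\mathcal O(\mu^{-w})$. The same estimates hold for the other half of the link.

Choose $w$ so that these failure probabilities sum to at most $1/2$. Outside these failures, only the first and last $w$ link vertices can be infected in round $\ell^2-1$. The link is then clear in the next round with probability at least $\zeta^{2w+2}$. We may take $c_0=\zeta^{4w+3}/2$. ∎

Since $\ell=\mathcal O(M)$, repeated use of (i) shows that, uniformly for a link,
$$\mathbb P(\text{the link is clear in none of the next }W\text{ rounds})\le(1-c_0)^{\lfloor W/\ell^2\rfloor}=e^{-\Omega(M^2)}. \tag{6}$$

### A.4 Clearing a Fragile Block

The *ideal process* for a block makes its core vertices, and its hub if unvaccinated, saturated. All other vertices follow their usual rules. In this process the block evolves without any influence from the rest of the graph.

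Consider a trajectory of at most $3W$ steps along which the core is dense in every round except possibly the last. Comparing transition probabilities vertex by vertex gives
$$\mathbb P_{\rm true}(\text{trajectory})\ge(1-\eta)^{3W(M+1)}\,\mathbb P_{\rm ideal}(\text{trajectory})\ge\tfrac12\,\mathbb P_{\rm ideal}(\text{trajectory}). \tag{7}$$

*Proof of Lemmas 3.4 and 4.2(i).* We treat a fragile block with at most two links. If it has none, neither (2) nor Lemma 4.1 is needed. We show that, from any state, the block and its links are all clear in some round $t\le 2W+1$ with probability at least $\delta_+e^{-o(M)}$. Repeating this $\lfloor T_0/(2W+1)\rfloor$ times proves both lemmas, because $T_0\delta_+\ge g$.

**Dense initial state.** Run the ideal process for $W$ steps and impose the following conditions in turn.

1. The hub, if present, is infected throughout $[W-D,W-1]$ and is susceptible in round $W$. This has probability at least $r(1-r)^D=e^{-o(M)}$.

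2. The ports and free vertices are susceptible in round $W$. This has probability $(\pi+o(1))^{M-kS}$.

3. At least $D$ free vertices are infected in every round of $[1,W-1]$. A saturated vertex is infected in a given round $s\ge1$ with probability at least $1-r$. Once infected, it is susceptible in any given later round with probability at least $r(1-r)$. So, given condition 2, the free vertices are independently infected in round $s$ with probability at least $r(1-r)^2$. By Chernoff and union bounds, condition 3 has conditional probability $1-o(1)$.

4. All cells are clear in round $W$. Given the hub's trajectory, the cells are independent, and each runs as an ideal cell for the last $D$ steps. The conditional probability is $(\pi^kf_++o(1))^S$.

5. The links are clear in round $W$. Given the block's whole trajectory, the links follow the SIS rules in some environment. By Lemmas 4.1(i) and 2.2, the conditional probability is at least $c_0^2$.

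The product of these bounds is $\delta_+e^{-o(M)}$. Condition 3 keeps the core dense, so (7) transfers the bound to the true process.

**Arbitrary initial state.** Let $\sigma$ be the first round in which a core vertex or the hub is infected. Before $\sigma$, the true process agrees with one in which these vertices are held susceptible. In the latter process, the satellites and links are all clear in round $W$ with probability bounded below by a positive constant.

So, with at least that probability, either the block and its links are clear in round $W$, or $\sigma\le W$. In the second case, (1) makes the core dense in round $\sigma+1$ with probability $1-o(1)$, and the previous case applies. ∎

### A.5 Crossings Are Rare

*Proof of Lemma 4.2(ii).* Below, the core is the one containing the near port. A crossing that starts in round $s\le T_0$ requires this port to be infected in round $s$. By (6) and $T_0=e^{\mathcal O(M)}$, we may ignore crossings that last more than $W$ rounds. The others fall into three cases.

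**Case 1: the core is dense throughout $[s,s+W]$.** In the reference process, let $H(y,x)$ be the probability that the front reaches $\ell$ before $0$, starting from port state $y$ and link state $x$. Here $y=1$ means infected.

An infected port can imitate one step of a susceptible port by failing to transmit and staying infected. Hence
$$H(1,x)\ge(1-p)(1-r)H(0,x).$$
In the true process, replace $H$ by zero once $v_{\ell+1}$ is infected or the core ceases to be dense. Apart from this, a true step differs from a reference step only in that a susceptible near port may stay susceptible. This has probability at most $\eta$, independently of the link's update.

By the displayed inequality, each step therefore multiplies the expectation of $H$, stopped when the front reaches $0$ or $\ell$, by at most $1+\mathcal O(\eta)$. After the first step this expectation is at most $\theta_\ell$. By (4), the total probability of Case 1 is at most
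$$(T_0+1)(1+\mathcal O(\eta))^W\theta_\ell=o(1).$$

**Case 2: a crash occurs in $[s,s+W]$.** A crash is an event of the core, and a crossing is an event of the link. By Lemmas 2.2, 3.2(i) and 4.1(ii), the total probability is at most
$$(T_0+1)(W+1)\,\pi^Me^{o(M)}e^{-c_2M},$$
which is $o(1)$ by (5).

**Case 3: neither of the above.** Call round $s$ *unsettled* if the core is lit in round $s$, and either $s<W$ or the core fails to be dense in some round of $[s-W,s-1]$.

Let $u$ be the first round of $[s,s+W]$ in which the core is not dense. It is not a crash. So either $u<W$, or the core fails to be dense in some round of $[u-W,u-1]$, and that round must precede $s$. In both cases $s$ is unsettled. Being unsettled is determined by the history up to $s$. By Lemma 4.1(ii), Case 3 has probability at most $e^{-c_2M}$ times the expected number of unsettled rounds in $[0,T_0]$.

To count these rounds, run a sequence of trials. A trial starts at the next round $s$ in which the core is lit and occupies $[s,s+W]$. It succeeds if the core is dense throughout $[s+1,s+W]$, which has conditional probability at least $1/2$ by (1). After a failure, start another trial. After a success, no round is unsettled until the next crash, at which we begin a new sequence.

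Every unsettled round lies in a trial, and the trials of one sequence occupy at most $2(W+1)$ rounds in expectation. By Lemma 3.2(i), the expected number of unsettled rounds is at most
$$2(W+1)\big(1+T_0\pi^Me^{o(M)}\big).$$
Multiplying by $e^{-c_2M}$ gives $o(1)$, again by (5). ∎

### A.6 Transmission Between Robust Blocks

*Proof of Lemma 4.3.* Call the block that is initially alive the *source*, and the other the *target*. We claim that, whenever the source core is lit, the target core is lit in one of the next $3W$ rounds with conditional probability $\Omega(\theta_\ell)$.

By (1), the source core is dense one round later with probability $1-o(1)$. From that round, run the ideal process for the source. With probability $1-o(1)$, its free vertices keep the core dense for $2W+2$ steps. Condition on any such trajectory of the free vertices. This does not change the transition rules of the port or the link.

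After $W$ steps, the near port is infected and the link is clear with probability at least $(1-r)c_0$. To see this, condition on the port's trajectory and apply Lemma 4.1(i). From then on, the link follows the reference process until the far port is first infected.

By (6), the reference front reaches $\ell$ within $W$ steps with probability at least $\theta_\ell-e^{-\Omega(M^2)}\ge\theta_\ell/2$. Two more transmissions, of probability $p^2$, then infect the far port if it has not been infected already. Inequality (7) transfers the resulting bound to the true process and proves the claim.

By Lemma 3.3(i), with probability $1-o(1)$ the source core is never clear twice in a row before $T_1$. In that case $[W,T_1]$ contains $\Omega(T_1/W)$ successive attempts, each starting at a stopping time at which the source core is lit. By (4), the probability that this many attempts all fail is at most
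$$\exp\big(-\Omega(T_1\theta_\ell/W)\big)=o(1).$$

The target's hub, if any, has recovered by round $W$ with probability $1-o(1)$. Hence the target is alive in some round of $[W,T_1]$ with probability $1-o(1)$. Apply Lemma 3.3(i) from the first such round. ∎

### A.7 Spectral Optimality of the Hubs

*Proof of Lemma 3.5.* First delete all hubs, and let $\mathbf A$ be the remaining adjacency matrix. Put
$$u=\frac k{M(M-1)-k},\qquad\lambda=M-1+(kS+2)u.$$
Define a positive vector $x$ with value $1$ on free vertices, $1+u$ on the other core vertices, and $Mu$ on satellites and path vertices. Then:

- At a free vertex, $(\mathbf Ax)_v=\lambda$.
- At any other core vertex, $(\mathbf Ax)_v\le\lambda+(M-1)u\le\lambda(1+u)$.
- At a satellite or path vertex, $(\mathbf Ax)_v\le k(1+u)=(M-1)Mu\le\lambda Mu$.

Thus $\mathbf Ax\le\lambda x$, and the spectral radius is at most
$$\lambda=M-1+(1+o(1))\,k^2S/M^2 .$$

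Now let $R$ be any other set of at most $m$ vertices. In each block, the core and the hub form a clique of size $M+1$. If $R$ misses one of these cliques, then $\rho(\mathcal G-R)\ge M$. Otherwise $R$ consists of exactly one vertex from each clique, and in some block that vertex is not the hub.

That block retains a clique of size $M$ and at least $S-1$ satellites with $k+1$ neighbors in this clique. Take the vector with value $1$ on the clique, $(k+1)/M$ on $S-1$ such satellites, and $0$ elsewhere. Its Rayleigh quotient is at least
$$M-1+\frac{(S-1)(k+1)^2/M}{M+o(1)}=M-1+(1-o(1))\,(k+1)^2S/M^2 .$$
Since $S=M/\kappa$, this exceeds $\lambda$ by $\Omega(1/M)$. ∎
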